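# A Sharp Threshold for Attention-Free Networks on Random Geometric Graphs with Erdős–Rényi Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention is expected to help when edges are noisy, but existing guarantees compare it with restricted families of convolutional networks. We compare it with attention-free networks that have arbitrary weights, activations and depth. We use the node regression model of Laha, Liu and Austern, with geometric degree about $n^\alpha$, Erdős–Rényi degree $n^\gamma\gg n^\alpha$ and latent dimension $n^\delta$. We prove that attention-free networks have a sharp threshold at $\delta=2\alpha-\gamma$. Below it, one graph convolution attains the oracle risk. Above it, no attention-free network improves on ignoring the graph unless it aggregates $n^{2(\gamma-\alpha)/5-o(1)}$ times as many bits per node. One attention layer remains optimal past the threshold with no such increase. The lower bound needs no complexity assumption. It follows from a general theorem showing that Bernoulli edge noise hides spectrally small changes of a graph from adaptive matrix–vector products of finite precision.

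## 1 Introduction

A graph convolution (Kipf & Welling, 2017) delivers the same message from a node to all its neighbours. Graph attention (Veličković et al., 2018) lets each receiver reweight the messages. To show that this freedom is statistically necessary, one has to exclude every way of compensating for its absence by larger weights, better activations or more layers.

Laha, Liu and Austern (2026) proposed a model for this question. Responses depend on latent covariates $x_i\in\mathbb R^d$, which are observed with noise. The graph is the union of a random dot-product graph of degree about $n^\alpha$ and an Erdős–Rényi (ER) graph of degree $n^\gamma$. They show that a discrete attention rule attains the oracle risk for some $\gamma>\alpha$. They also show that, for $\gamma>\alpha$, the graph is of no use to mean-aggregation networks with bounded depth, bounded weights and odd Lipschitz activations.

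The bound on the weights is essential to that conclusion. The sum of the covariates over the neighbours of node $i$ contains a signal of length about $n^\alpha$ in the direction of $x_i$, and noise of length about $\sqrt{dn^\gamma}$. One convolution with a large weight therefore recovers $x_i$ when $d\ll n^{2\alpha-\gamma}$, even though almost every edge is spurious.

We show that this simple calculation gives the limit of all attention-free networks of comparable size. We restrict only the total number of bits that each node submits for aggregation. A network may otherwise compute anything, including discontinuous functions of the low-order bits of its sums.

Our contributions are (1) the exact threshold $d=n^{2\alpha-\gamma+o(1)}$ at which the cost of attention-free learning jumps by a polynomial factor (Proposition 4.1 and Theorem 4.2); (2) an unconditional separation from a single attention layer (Corollary 4.3); and (3) a simulation theorem for arbitrary graphs under ER contamination (Theorem 4.4).

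**Notations.** Graphs are identified with adjacency matrices, and $\vee$ denotes union. We write $\bar x=x/\|x\|$. The standard normal density and upper tail are $\varphi$ and $\Phi^c$. The notation $\tilde O$ hides powers of $\log n$, and *overwhelming probability* means probability $1-n^{-\omega(1)}$. Constants $C$ may change between occurrences, and $n$ is always sufficiently large.

## 2 Related work

**Message passing and attention.** The closest work is Laha et al. (2026), whose model we use and whose screening rule we adapt. Fountoulakis et al. (2023) compare attention and convolution in contextual block models, and Vinas & Amini (2024) limit the benefit of depth for polynomial aggregation. These results concern specified architectures. The communication bounds of Loukas (2020) and Aamand et al. (2022) allow general updates, but concern the ability of message passing to distinguish graphs. We know of no earlier separation in the present model that allows arbitrary weights and activations.

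**Matrix–vector queries.** A sum-aggregation network is an algorithm in the query model of Sun et al. (2019). Simchowitz et al. (2018) prove adaptive lower bounds for Gaussian matrices using rotation invariance, which sparse Bernoulli matrices lack. Rashtchian et al. (2021) treat planted graph problems, mostly through bounds for general linear sketches. That route is closed here, because an attention layer is itself a short linear sketch of the graph. Gribelyuk et al. (2025) transfer Gaussian lower bounds to integer sketches of wide discrete Gaussian inputs, by passing to a smooth sublattice of the kernel. We use this idea in Lemma B.5.

**Random walks and lattices.** Lemma B.1 adapts the backward-and-forward step of Sağlam (2018). Lemma B.2 is the argument of Regev & Stephens-Davidowitz (2017), applied to two different weights; Price (2017) has a version for heat kernels. We also use the reverse Minkowski theorem of Regev & Stephens-Davidowitz (2024).

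**Latent-position random graphs.** Splitting a kernel matrix by polynomial degree, as in Lemma C.1, is standard (Cheng & Singer, 2013). See Fernandez V & Zhu (2026) for recent spectral results on sparse geometric graphs.

## 3 Node regression on random graphs

### 3.1 Graph distribution

Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors, forming the rows of $X$. For $i\ne j$, set $G_{ij}=\mathbb 1\{x_i^\top x_j\ge t\sqrt d\}$. Let $E$ be an independent ER graph with edge probability $q$. The observed graph is $A=G\vee E$, with neighbourhoods $N_i$.

### 3.2 Covariates and response distribution

The observed covariates, forming the rows of $Z$, and the responses are
$$z_i=\sqrt\rho\,x_i+\sqrt{1-\rho}\,u_i,\qquad y_i=\beta^\top x_i+\varepsilon_i .$$
Here $u_i\sim N(0,I_d)$ and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2I_k)$ are independent of everything else, and $\beta\in\mathbb R^{d\times k}$ has orthonormal columns.

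For $k=1$ this is the model of Laha et al. after rescaling, with $\rho=\sigma_x^2/(\sigma_x^2+\sigma_\eta^2)$. For $k=d$ the task is to denoise the whole covariate, which is the purpose of their proxies.

### 3.3 Asymptotic regime and parameters

Fix $\sigma_\varepsilon$ and $\alpha,\gamma,\delta,\rho\in(0,1)$ with $\gamma>\alpha$. Let
$$t=\sqrt{2(1-\alpha)\log n},\qquad p=\Phi^c(t)=n^{\alpha-1+o(1)},\qquad q=n^{\gamma-1},\qquad d=n^{\delta+o(1)}.$$
The number $k\in[d]$ may depend on $n$.

**Problem statement.** The nodes in $\mathcal L=[\lfloor n/2\rfloor]$ are labelled, and those in $\mathcal U=[n]\setminus\mathcal L$ are not. The excess risk of predictions $\hat y_i$ is
$$\mathcal R=\frac1{k|\mathcal U|}\sum_{i\in\mathcal U}\mathbb E\|\hat y_i-y_i\|^2-\sigma_\varepsilon^2 .$$
The oracle has $\mathcal R=0$. The best predictor that ignores the graph has $\mathcal R=1-\rho$.

**Definition 3.1 (Attention-free network).** The network is given $Z$, the labels, $\beta$ and an independent random seed. It accesses the graph through $m$ successive *channels* of $b\ge\log_2n$ bits. In each channel it chooses $v\in\mathbb Z^n$ with $\|v\|_\infty\le2^b$, and asks for one of the vectors
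$$\Big(\sum_{j\in N_i}v_j\Big)_{i\in[n]},\qquad\Big(\max_{j\in N_i}v_j\Big)_{i\in[n]} .$$
These choices and the predictions are arbitrary measurable functions of everything received so far. The *cost* is $B=mb$.

The cost of an ordinary network is its depth times its message width times its precision. The definition includes sum, mean, degree-normalized, minimum and maximum aggregation. It allows skip connections, node identifiers, and any global operation that does not read the edges. Backpropagation through a sum channel is one more sum channel.

Two features of this formulation cannot be dropped. With unlimited precision, the message $v_j=2^j$ reveals the whole graph. With a single designated test node, its indicator vector reveals its neighbourhood.

## 4 Main results

### 4.1 Prediction algorithm and MSE guarantee

The following layer is a plain convolution when $\theta=-\infty$ and an attention layer when $\theta=\rho t$. It follows Algorithm 1 of Laha et al., but subtracts the selection bias instead of splitting coordinates. The model parameters are taken as known. Put
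$$\mu=(1-q)\sqrt\rho\,\varphi(t)\,\Phi^c\Big(\frac{\theta-\rho t}{\sqrt{1-\rho^2}}\Big),\qquad \nu=\varphi(\theta)\Big[q+(1-q)\Phi^c\Big(\frac{t-\rho\theta}{\sqrt{1-\rho^2}}\Big)\Big].$$

> **Algorithm 1.** Input: $\theta\in\{-\infty,\rho t\}$ and a set $S\subseteq\mathcal U$, by default $S=\mathcal U$.
>
> 1. Set $\hat\beta=(\sqrt\rho\,|\mathcal L|)^{-1}\sum_{j\in\mathcal L}z_jy_j^\top$.
> 2. Set $w_{ij}=\mathbb 1\{\bar z_i^\top z_j\ge\theta\}$.
> 3. For $i\in\mathcal U$, return $\hat y_i=\hat\beta^\top\lambda_i$, where
> $$\lambda_i=\frac{\sqrt d}{\mu}\Big(\frac1{|S\setminus\{i\}|}\sum_{j\in N_i\cap S}w_{ij}z_j-\nu\bar z_i\Big).$$

Only the $k$ coordinates of $\hat\beta^\top z_j$ have to be aggregated. Define
$$\delta_{\rm att}=\min\{\alpha,\ 2\alpha-\gamma+\rho^2(1-\alpha)\},$$
and note that $\delta_{\rm att}>2\alpha-\gamma$.

**Proposition 4.1.**

(a) If $\delta<2\alpha-\gamma$, the convolution has $\mathcal R\to0$, at cost $O(k\log n)$.

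(b) If $\delta<\delta_{\rm att}$, the attention layer has $\mathcal R\to0$, with $k$ aggregated values of $O(\log n)$ bits per node.

(c) If $\delta<\delta_{\rm att}$, then for every $c>0$ some attention-free network of cost at most $n^{\gamma+\delta-\delta_{\rm att}+c}$ has $\mathcal R\to0$.

Part (a) is consistent with the lower bound of Laha et al., because its weight is unbounded.

### 4.2 Prediction lower bound for attention-free networks

**Theorem 4.2.** Suppose $\delta>2\alpha-\gamma$, and fix $c<\frac25(\gamma-\alpha)$.

(a) Every attention-free network of cost $B\le kn^c$ satisfies
$$\mathcal R\ge1-\rho-o(1).$$

(b) Let $k=1$ and let $\beta$ be uniform on the unit sphere. If $\beta$ and the labels are used only in the final readout, the same conclusion holds for $B\le dn^c$.

The conclusion says that the graph gives no asymptotic improvement at all. Part (a) permits weights that depend on the labels and on the true $\beta$. Part (b) covers procedures that first build proxies and then regress on them.

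**Corollary 4.3.** For $2\alpha-\gamma<\delta<\delta_{\rm att}$, one attention layer attains the oracle risk, while attention-free networks of cost $kn^{o(1)}$ gain nothing from the graph.

If $k=d$, $\gamma\le\alpha+\rho^2(1-\alpha)$ and $\delta<\alpha$, the numbers of aggregated bits per node needed for $\mathcal R\to0$ are as follows.

| | $\delta<2\alpha-\gamma$ | $\delta>2\alpha-\gamma$ |
|---|---|---|
| With attention | $O(d\log n)$ | $O(d\log n)$ |
| Without attention | $O(d\log n)$ | between $dn^{\frac25(\gamma-\alpha)-o(1)}$ and $dn^{\gamma-\alpha+o(1)}$ |

The corollary is immediate from Proposition 4.1 and Theorem 4.2. For a scalar example, take $k=1$ and $(\alpha,\gamma,\delta,\rho)=(0.2,0.8,0.1,0.9)$. One attention head with keys of dimension $d$ is then optimal. An attention-free network needs cost $d^{2.4-o(1)}$ to make any use of the graph.

### 4.3 Auxiliary result on simulation of sum channels

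Consider a deterministic procedure with $m$ adaptive sum channels and cost $B$. Its *transcript* $T(A)\in\mathbb Z^{n\times m}$ lists the answers it receives on the graph $A$. The next theorem involves no geometry.

**Theorem 4.4.** Let $q\le1/2$ and $1\le\kappa\le nq$, and let $E$ be an ER graph with edge probability $q$. There is a randomized map $\mathsf K$ from graphs to $\mathbb Z^{n\times m}$, depending only on the procedure, $q$ and $\kappa$, with the following property. For all fixed graphs $H,H'$ with maximum degree at most $\kappa$ and $\|H-H'\|_{\rm op}^2\le\kappa$,
$$\mathrm{KL}\big(T(H\vee E)\,\big\|\,\mathsf K(H'\vee E)\big)\le C\,nB\Big(\frac{\kappa}{nq}\Big)^{2/5}\log^5n .$$
Here the divergence is between the two laws, and $C$ is absolute.

A transcript has $O(nB)$ bits. When $\kappa$ is polynomially smaller than $nq$, only a polynomially small fraction of them can say which of a family of spectrally close graphs was planted. The graphs in the family may have disjoint edge sets.

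The proof shows that the ER edges allow extra lattice Gaussian noise to be added at a small cost in likelihood, and that this noise absorbs $H-H'$. The likelihood comparisons hold for each transcript separately, which is why depth plays no role. All proofs are in the appendices.

## 5 Discussion

In this model, a majority of spurious edges does not by itself make attention necessary. Attention becomes necessary when the noise in a neighbourhood sum exceeds its signal. From that point on, weights, activations and depth cannot replace it without a polynomial increase in cost.

The location of the threshold is exact at the level of exponents, but the size of the jump is not. We expect that $2/5$ can be replaced by $1$, which would match the upper bound in Corollary 4.3. For scalar responses with label-dependent messages, our lower bound exceeds $d$ only when $\delta<\frac25(\gamma-\alpha)$. We do not claim that $\delta_{\rm att}$ is the limit of attention.

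## References

- Aamand, A., Chen, J. Y., Indyk, P., Narayanan, S., Rubinfeld, R., Schiefer, N., Silwal, S., and Wagner, T. Exponentially improving the complexity of simulating the Weisfeiler–Lehman test with graph neural networks. arXiv:2211.03232, 2022.
- Cheng, X. and Singer, A. The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.*, 2013.
- Fernandez V, M. and Zhu, Y. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.
- Fountoulakis, K., Levi, A., Yang, S., Baranwal, A., and Jagannath, A. Graph attention retrospective. *JMLR*, 2023.
- Grayson, D. Reduction theory using semistability. *Comment. Math. Helv.*, 1984.
- Gribelyuk, E., Lin, H., Woodruff, D. P., Yu, H., and Zhou, S. Lifting linear sketches: optimal bounds and adversarial robustness. arXiv:2503.19629, 2025.
- Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
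- Laha, S., Liu, S., and Austern, M. Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239, 2026.
- Loukas, A. How hard is to distinguish graphs with graph neural networks? arXiv:2005.06649, 2020.
- Price, T. M. An inequality for the heat kernel on an Abelian Cayley graph. *Electron. Commun. Probab.*, 2017.
- Rashtchian, C., Woodruff, D. P., Ye, P., and Zhu, H. Average-case communication complexity of statistical problems. arXiv:2107.01335, 2021.
- Regev, O. and Stephens-Davidowitz, N. An inequality for Gaussians on lattices. *SIAM J. Discrete Math.*, 2017.
- Regev, O. and Stephens-Davidowitz, N. A reverse Minkowski theorem. *Ann. of Math.*, 2024.
- Sağlam, M. Near log-convexity of measured heat in (discrete) time and consequences. arXiv:1808.06717, 2018.
- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
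- Sun, X., Woodruff, D. P., Yang, G., and Zhang, J. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.
- Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Veličković, P., Cucurull, G., Casanova, A., Romero, A., Liò, P., and Bengio, Y. Graph attention networks. *ICLR*, 2018.
- Vinas, L. and Amini, A. A. Sharp bounds for Poly-GNNs and the effect of graph noise. arXiv:2407.19567, 2024.

## A Key results

Call a mass function $F$ on an abelian group *$(g,c)$-flat* if
$$F(x+g)F(x-g)\ge e^{-2c}F(x)^2\quad\text{for all }x.$$
By Cauchy–Schwarz, convolution with any law preserves this property. So does a group homomorphism, with $g$ replaced by its image. For product measures the constants $c$ add.

### A.1 Proof of Theorem 4.4

Set
$$\eta=(\kappa/nq)^{2/5},\qquad \tau=\eta q(1-q),\qquad \sigma=\log^2n,\qquad n_1=\lceil\kappa/\eta\rceil\le2\eta^{3/2}nq .$$
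Extend the procedure arbitrarily so that it makes admissible queries after any integer answers. Each $T\in\mathbb Z^{n\times m}$ then determines a query matrix $V_T\in\mathbb Z^{n\times m}$.

**The simulator.** Draw a set $J\subseteq[n]$ whose size is uniform on $\{0,\dots,n_1-1\}$ and which is uniform given its size. Given $J$, draw three independent $n\times n$ integer matrices.

- $\Xi$ is symmetric with zero diagonal. Its entries above the diagonal are independent, each a difference of two independent Poisson$(\tau)$ variables.
- $\xi$ has independent entries with the *discrete Gaussian* law $\mathbb P(s)\propto e^{-\pi s^2/\sigma^2}$ in the columns $J$, and zeros elsewhere. This law has variance at most $\sigma^2$.
- $\Gamma$ has independent entries with law $\mathbb P(s)\propto n^{-2|s|}$.

On input $A'$, the map $\mathsf K$ runs the procedure and answers each query $v$ itself. Outside $J$ it uses the coordinates of $(A'+\Xi+\xi+\Gamma)v$. In $J$ it uses fresh uniform integers from $[-n2^b,n2^b]$.

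**Conditioning.** Write $A=H\vee E$ and $A'=H'\vee E$. Let $O$ be the edge set of $H\vee H'$, and let $O_i$ be the neighbourhood of $i$ in it. Split $\Xi=\Xi^O+\Xi^\circ$ into its parts on and off $O$.

Let $\Omega$ consist of $J$, $\Xi^O$ and the restriction of $E$ to $O$. It determines
$$\Delta=A'-A+\Xi^O=(1-q)(H'-H)+\Delta^\circ .$$
The symmetric matrix $\Delta^\circ$ has independent centred entries, supported on $O$ and bounded by $1+|\Xi_{ij}|$. Their largest square has expectation $O(\log^2n)$, and each row has at most $2\kappa$ of them. By (D2),
$$\mathbb E\|\Delta\|_{\rm op}^2\le C\kappa\log^3n. \tag{1}$$

For a fixed matrix $T$ and $s\in\{-1,0,1\}$, define
$$P(T)=\mathbb P(AV_T=T\mid\Omega),$$
$$Q_s(T)=\frac{\mathbb 1\{\|T_J\|_\infty\le n2^b\}}{(2n2^b+1)^{|J|m}}\ \mathbb P\Big(\big((A+\Xi^\circ+\xi+\Gamma+s\Delta)V_T\big)_{J^c}=T_{J^c}\,\Big|\,\Omega\Big).$$
Subscripts select rows. Then $P$ is the conditional law of the true transcript. Each $Q_s$ is a probability law, because the noise and the answers in $J$ determine exactly one transcript, column by column. Moreover, $Q_1$ is the conditional law of $\mathsf K(A')$. By convexity it suffices to bound $\mathbb E\,\mathrm{KL}(P\|Q_1)$.

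**Step 1: absorbing the shift.** Let $M=M(V_T,J)$ be the matrix of Lemma B.5. Apply that lemma to each row of $\xi+\Gamma$ outside $J$, and then convolve. Since $\sum_i\Delta_iM\Delta_i^\top\le\|\Delta\|_{\rm op}^2\operatorname{tr}M$, we obtain
$$Q_1(T)Q_{-1}(T)\ge Q_0(T)^2\exp\big(-2\|\Delta\|_{\rm op}^2\operatorname{tr}M-6\big).$$
Take logarithms, average over $T\sim P$ and $\Omega$, and use $\mathrm{KL}(P\|Q_{-1})\ge0$. The set $J$ is independent of the pair formed by $\Delta$ and the true transcript. Hence (1) and Lemma B.5 give
$$\mathbb E\,\mathrm{KL}(P\|Q_1)\le2\,\mathbb E\,\mathrm{KL}(P\|Q_0)+C\frac{\kappa}{n_1}nB\log^4n+6. \tag{2}$$

**Step 2: inserting the noise.** Fix $T$ with $P(T)>0$, and put $V=V_T$. For a pair $e\notin O$, let $\phi(e)$ be the adjacency matrix of the single edge $e$ multiplied by $V$.

Apply Lemma B.1 to the summands $E_e\phi(e)$. A Poisson$(\eta)$ number of independent differences of Bernoulli$(q)$ variables has a sum distributed as $\Xi_e$. Therefore
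$$\mathbb P\big((A+\Xi^\circ)V=T\mid\Omega\big)\ge P(T)^{1+2\eta}.$$

Let $\partial J$ be the set of pairs outside $O$ with exactly one end in $J$. Let $\xi^\circ$ be symmetric, with independent discrete Gaussian entries on $\partial J$ and zeros elsewhere. Applying Lemma B.3 to these pairs one at a time gives
$$\mathbb P\big((A+\Xi^\circ+\xi^\circ)V=T\mid\Omega\big)\ge P(T)^{1+2\eta}\exp\Big(-\sigma^2\sum_{e\in\partial J}\psi_e\Big).$$
The numbers $\psi_e$ depend only on $V$ and $O$.

Discarding the equations in the rows $J$ can only increase this probability. The remaining rows of $\xi^\circ$ are independent, and row $i$ is discrete Gaussian on $J\setminus O_i$. By Lemma B.4, replacing them by the rows of $\xi$ loses a factor of at most $e^{C\kappa B}$.

Finally, $\mathbb P(\Gamma=0)\ge e^{-3}$, and the prefactor in $Q_0(T)$ is at least $e^{-Cn_1B}$. Together these give
$$\log\frac{P(T)}{Q_0(T)}\le2\eta\log\frac1{P(T)}+\sigma^2\sum_{e\in\partial J}\psi_e+C(\kappa+n_1)B .$$

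**Step 3: averaging.** The entropy of $P$ is at most $CnB$. Each pair belongs to $\partial J$ with probability at most $2n_1/n$, independently of the true transcript. By Lemma B.3,
$$\mathbb E\,\mathrm{KL}(P\|Q_0)\le C\eta nB+C\sigma^2\,\frac{n_1}n\cdot\frac{nB\log n}{\sqrt\eta\,q}+C(\kappa+n_1)B\le C\eta nB\log^5n .$$
Substituting in (2), and using $\kappa/n_1\le\eta$ and $\eta n\ge1$, proves the theorem. ∎

### A.2 Proof of Theorem 4.2

Write $x_i^\perp=(I-\beta\beta^\top)x_i$, and stack these vectors in $X^\perp$.

**Lemma A.1.** Let $\mathcal S$ be side information that includes $X^\perp$, with $(X,\mathcal S)$ independent of $E$. Let $T$ be the transcript of a sum-channel procedure of cost $B$ that is determined by $\mathcal S$. Then
$$I(X;T\mid\mathcal S)=\tilde O\Big(nB(p/q)^{2/5}+\frac{n^2p^2k}{qd}\Big).$$

*Proof.* Take $\Pi,\Pi^0$ and $p_1=\tilde O(p)$ from Lemma C.1. Clip the entries of both matrices to $[-p_1,p_1]$, which changes nothing with overwhelming probability.

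Write $E=E^0\vee E^1$ for independent ER graphs with edge probabilities $q_0\in[q/2,q]$ and $p_1$. Put $H=G\vee E^1$, so that $A=H\vee E^0$. Given $X$, draw graphs $H'$ and $H^0$ with independent edges of probabilities
$$p_1+(1-p_1)\Pi_{ij}\qquad\text{and}\qquad p_1+(1-p_1)\Pi^0_{ij}.$$
These probabilities lie in $[0,2p_1]$.

Given $X$, the matrix $H-H'$ has mean $(1-p_1)(G-\Pi)$ and independent entries of variance $O(p_1)$. Apply Lemma C.1, (D2) and the binomial tail bound. With overwhelming probability, $H$ and $H'$ satisfy the hypotheses of Theorem 4.4 for a deterministic $\kappa=\tilde O(np)\le nq_0$.

Let $\mathsf K$ be the resulting simulator, which depends only on $\mathcal S$. Let $\mathsf K'$ run $\mathsf K$ with probability $1/2$, and otherwise output a uniform integer matrix with entries in $[-n2^b,n2^b]$. This adds at most $\log2$ to the bound of Theorem 4.4. It also bounds the divergence by $CnB$ for every pair $H,H'$.

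Given $(X,\mathcal S)$, let $P$, $P'$ and $Q$ be the laws of $T$, $\mathsf K'(H'\vee E^0)$ and $\mathsf K'(H^0\vee E^0)$. By convexity,
$$\mathbb E\,\mathrm{KL}(P\|P')=\tilde O\big(nB(p/q)^{2/5}\big).$$

Write $D_2(P'\|Q)=\log\mathbb E_{P'}[P'/Q]$. The graphs $H'\vee E^0$ and $H^0\vee E^0$ have independent edges with probabilities in $[q/2,1/2]$. Data processing and Lemma C.1 give
$$\mathbb E\,D_2(P'\|Q)\le\frac Cq\,\mathbb E\sum_{i<j}(\Pi_{ij}-\Pi^0_{ij})^2=\tilde O\Big(\frac{n^2p^2k}{qd}\Big).$$

The variational formula for relative entropy gives $\mathbb E_P\log(P'/Q)\le\mathrm{KL}(P\|P')+D_2(P'\|Q)$. Hence
$$\mathrm{KL}(P\|Q)\le2\,\mathrm{KL}(P\|P')+D_2(P'\|Q).$$
Since $Q$ depends only on $\mathcal S$, we have $I(X;T\mid\mathcal S)\le\mathbb E\,\mathrm{KL}(P\|Q)$, and the lemma follows. ∎

We now prove the theorem. Use Lemma C.3 to replace the maximum channels by sum channels, which multiplies the cost by $O(\log^3n)$. If that simulation reports failure, predict zero. This increases the risk by at most $o(1)$, so we may assume that all channels are sums.

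(a) Let $\mathcal S$ consist of $Z$, $X^\perp$, the labels and the seed. Lemma A.1 gives
$$\frac{I(X;T\mid\mathcal S)}{nk}\le n^{c-\frac25(\gamma-\alpha)+o(1)}+n^{2\alpha-\gamma-\delta+o(1)}\longrightarrow0 .$$
Given $\mathcal S$, the $k|\mathcal U|$ coordinates of $(\beta^\top x_i)_{i\in\mathcal U}$ are independent normal variables of variance $1-\rho$. The quantity $\mathcal R$ is the mean squared error in estimating them. The Gaussian rate–distortion bound yields
$$\mathcal R\ge(1-\rho)\exp\Big(-\frac{2I(X;T\mid\mathcal S)}{k|\mathcal U|}\Big)=1-\rho-o(1).$$

(b) Fix the seed. Apply Lemma A.1 with $k=d$ and $\mathcal S=Z$, which gives $I(X;T\mid Z)=o(nd)$.

For any orthonormal basis $\beta_1,\dots,\beta_d$, the vectors $X\beta_a$ are independent given $Z$. Hence $\sum_aI(X\beta_a;T\mid Z)\le I(X;T\mid Z)$. Averaging over bases shows that $I(X\beta;T\mid Z)$ has mean $o(n)$ over $\beta$.

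Given $(X\beta,Z)$, the labels are independent of $T$, so conditioning on them does not increase this information. The rate–distortion bound and Jensen's inequality finish the proof. ∎

### A.3 Proof of Proposition 4.1

Condition on $(x_i,z_i)$, and put $t_i=t\sqrt d/\|x_i\|$ and $r=\sqrt\rho\,\bar x_i^\top\bar z_i$. With overwhelming probability,
$$\|x_i\|=\sqrt d+\tilde O(1),\qquad |t_i-t|+|r-\rho|=\tilde O(d^{-1/2}).$$
All quantities below have polynomially bounded moments, so the exceptional event is negligible.

For $j\ne i$, the variables $\bar x_i^\top x_j$ and $\bar z_i^\top z_j$ are standard normal with correlation $r$. Their covariances with $z_j$ are $\sqrt\rho\,\bar x_i$ and $\bar z_i$. Gaussian integration by parts gives
$$\mathbb E[A_{ij}w_{ij}z_j\mid x_i,z_i]=\mu_i\bar x_i+\nu_i\bar z_i .$$
Here $\mu_i,\nu_i$ are given by the formulas for $\mu,\nu$, keeping $\theta$ fixed, with $t_i$ in place of $t$ and with $r$ in place of $\rho$ inside $\Phi^c$.

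We have $\mu\asymp\varphi(t)$ and $\varphi(\rho t)\Phi^c(t\sqrt{1-\rho^2})\le\varphi(t)$. It follows that $|\mu_i-\mu|+|\nu_i-\nu|=\tilde O(\mu/\sqrt d)$. The conditional bias of $\lambda_i$ therefore has norm $\tilde O(1)$.

The summands $A_{ij}w_{ij}z_j$ are conditionally independent. Truncating at $\|z_j\|^2\le2d$ shows that their expected squared norms are at most $Cd(p+q\Phi^c(\theta))$. Thus
$$\frac1d\,\mathbb E\|\lambda_i-x_i\|^2=\tilde O\Big(\frac1d+\frac{d\,(p+q\Phi^c(\theta))}{|S|\,p^2}\Big). \tag{3}$$
For $S=\mathcal U$, the second term is $n^{\delta-2\alpha+\gamma+o(1)}$ when $\theta=-\infty$, and $n^{\delta-\delta_{\rm att}+o(1)}$ when $\theta=\rho t$.

By rotation invariance, the second moment matrix of $\lambda_i-x_i$ is a multiple of $I_d$. The estimate $\hat\beta$ is independent of $(\lambda_i,x_i)$, and each of its columns has mean squared error $O(d/n)$. So $\mathcal R$ is at most a constant times (3), plus $O(d/n)$.

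Since $\sqrt d/\mu\le n^2$, we may clip the messages to $[-n,n]$ and round them to multiples of $n^{-3}$. This proves (a) and (b).

For (c), assume that $c$ is small and take $|S|=\lceil n^{1+\delta-\delta_{\rm att}+c/2}\rceil$. Then (3) still tends to zero. With overwhelming probability, every node has at most $5|S|q$ neighbours in $S$. Lemma C.2 recovers these neighbours at cost $O(|S|q\log n)$, and the readout then evaluates the attention layer. ∎

## B Lemmas required for proof of Theorem 4.4

Throughout, $V\in\mathbb Z^{n\times m}$ is fixed, with entries bounded by $2^b$, and the parameters are those of Section A.1. Vectors multiplying $V$ are row vectors.

### B.1 Insertion of symmetric noise

**Lemma B.1.** Let $\zeta_1,\dots,\zeta_N$ be independent, finitely supported random elements of an abelian group. For each $e$, take an independent Poisson$(\eta)$ number $r_e$ of differences $\zeta_e'-\zeta_e''$ of independent copies of $\zeta_e$. Let $W$ be the sum of all these differences. Then, for every $y$,
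$$\mathbb P\Big(\sum_e\zeta_e+W=y\Big)\ge\mathbb P\Big(\sum_e\zeta_e=y\Big)^{1+2\eta}.$$

*Proof.* Let $S_e=\zeta_1+\dots+\zeta_e$ and $h=-\log\mathbb P(S_N=y)$, which we may assume finite. Let $\mathbb Q$ be the law conditioned on $S_N=y$. Under $\mathbb Q$, the partial sums form a Markov chain with fixed endpoints.

Let $f_e$ and $b_e$ be the $\mathbb Q$-expected divergences of $\mathbb Q(\zeta_e\in\cdot\mid S_{e-1})$ and $\mathbb Q(\zeta_e\in\cdot\mid S_e)$ from the original law of $\zeta_e$. The chain rule, applied forwards and backwards, gives $\sum f_e=\sum b_e=h$.

Fix the numbers $r_e$ and run the conditioned chain. After step $e$, repeat the following $r_e$ times: subtract a sample from the backward kernel at the current position, then add a sample from the forward kernel. The position alternates between the laws of $S_{e-1}$ and $S_e$, so the walk still ends at $y$.

By the chain rule, the list of all samples has divergence $h+\sum r_e(f_e+b_e)$ from a list of independent copies. A law supported on an event has divergence at least minus the logarithm of that event's reference probability. Hence
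$$\mathbb P(S_N+W=y\mid r)\ge\exp\Big(-h-\sum_er_e(f_e+b_e)\Big).$$
Now average over $r$ using Jensen's inequality. ∎

**Lemma B.2.** Let $f,f_0$ be mass functions on $\mathbb Z$, with $f_0$ symmetric. Suppose that the kernel
$$K(s,s')=\mathbb 1\{s\equiv s'\bmod2\}\,f\Big(\frac{s+s'}2\Big)f_0\Big(\frac{s-s'}2\Big)$$
is positive semidefinite. Let $F,F_0$ be the images of $f^{\otimes N},f_0^{\otimes N}$ under a homomorphism $\phi:\mathbb Z^N\to\mathbb Z^{N'}$. Then, for all $x,g$,
$$F(x+g)F(x-g)F_0(0)^2\ge F(x)^2F_0(g)^2 .$$

*Proof.* The kernel $K^{\otimes N}$ is summable and positive semidefinite. So is the kernel $\tilde K$ obtained by summing it over the fibres of $\phi$ in both arguments.

Substituting $s=a+c$ and $s'=a-c$ shows that $\tilde K(x+g,x-g)=F(x)F_0(g)$. In particular, $\tilde K(x,x)=F(x)F_0(0)$. The claim is the Cauchy–Schwarz inequality for $\tilde K$. ∎

**Lemma B.3.** Let $F$ be the law of $\sum_{e\notin O}(E_e+\Xi_e)\phi(e)$. There are numbers $\psi_e\ge0$ with
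$$\sum_e\psi_e\le\frac{CnB\log n}{\sqrt\eta\,q}$$
such that, for every $x$ and every symmetric integer random variable $\zeta$ of finite variance,
$$\mathbb E\,F(x-\zeta\phi(e))\ge e^{-\psi_e\mathbb E\zeta^2}F(x).$$

*Proof.* We have $\mathbb P(\Xi_e=s)\asymp\tau^{|s|}/|s|!$, with absolute constants. Since $\tau\le q\le1/2$, the law $f$ of $E_e+\Xi_e$ satisfies
$$f(s)\asymp\frac{\tau^{|s|}}{|s|!}\quad(s\le0),\qquad f(s)\asymp\frac{q\,\tau^{s-1}}{(s-1)!}\quad(s\ge1).$$
So $f(s-1)f(s+1)/f(s)^2$ has order $q\tau$ at $s=0$, order $\tau/q$ at $s=1$, and order $1$ elsewhere. It is always at least a constant times $\eta q^2$.

Let $f_0(\pm1)=\omega$ and $f_0(0)=1-2\omega$, where $\omega=c_0\sqrt\eta\,q$ for a small absolute constant $c_0$. The matrix $K(s,s')/\sqrt{f(s)f(s')}$ has diagonal entries at least $1/2$. Each row has two other nonzero entries, both at most $1/4$. It is therefore positive semidefinite.

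By Lemma B.2, $F$ is $(\phi(e),\psi_e)$-flat with
$$\psi_e=\log\frac{F_0(0)}{F_0(\phi(e))}.$$
If $F(x)>0$, the function $s\mapsto\log F(x+s\phi(e))+\psi_es^2$ is thus finite and convex on $\mathbb Z$. Jensen's inequality gives the asserted inequality for $\zeta$.

It remains to bound $\sum\psi_e$. The Fourier transform of $F_0$ is
$$w(\vartheta)=\prod_e\big(1-2\omega(1-\cos\langle\vartheta,\phi(e)\rangle)\big)>0 .$$
Hence $F_0$ is largest at $0$, and $\psi_e\ge0$. Its support has at most $(2n2^b+1)^{nm}$ points, so $-\log F_0(0)\le CnB$.

The function $w/F_0(0)$ is a density relative to the uniform law on the torus. Under this density, $\cos\langle\vartheta,\phi(e)\rangle$ has mean $e^{-\psi_e}$. Nonnegativity of relative entropy gives
$$\log F_0(0)\le\int\frac{w}{F_0(0)}\log w\le-2\omega\sum_e(1-e^{-\psi_e}).$$

Deleting coordinate $e$ increases $w$, and hence the mass at $0$. Therefore $F_0(\phi(e))\ge\omega F_0(0)$, which gives $\psi_e\le\log(1/\omega)\le C\log n$. The bound now follows from $\psi\le(1+\psi)(1-e^{-\psi})$. ∎

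For $J\subseteq[n]$, let $D_J$ be the law of $aV$, where $a$ has independent discrete Gaussian entries on $J$ and zeros elsewhere.

**Lemma B.4.** Suppose that every $j$ lies in at most $2\kappa$ of the sets $O_i$. Then there are numbers $c_i\ge0$ with $\sum_ic_i\le C\kappa B$ such that $D_J\ge e^{-c_i}D_{J\setminus O_i}$ pointwise.

*Proof.* When $f=f_0$ is the discrete Gaussian, $K$ has rank one on each parity class, so Lemma B.2 applies. For $J'\subseteq J$, let $Y\sim D_{J\setminus J'}$. Then
$$D_J(x)=\tfrac12\,\mathbb E\big[D_{J'}(x+Y)+D_{J'}(x-Y)\big]\ge D_{J'}(x)\frac{\mathbb E D_{J'}(Y)}{D_{J'}(0)}=D_{J'}(x)\frac{D_J(0)}{D_{J'}(0)}. \tag{4}$$
With $h(J)=-\log D_J(0)$, we may therefore take $c_i=h(J)-h(J\setminus O_i)$.

By Poisson summation, $D_J$ has a positive Fourier transform, so it is largest at $0$. It follows that $h$ is increasing. At least half the mass of $D_J$ lies in a cube of radius $2n\sigma2^b$, so $h(J)\le CB$.

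If $V_j$ is the $j$-th row of $V$ and $j\notin J$, then
$$e^{h(J)-h(J\cup\{j\})}=\mathbb E\big[D_J(a_jV_j)/D_J(0)\big],$$
where $a_j$ is discrete Gaussian. By (4), this increases with $J$. Thus $h$ has decreasing increments.

Add the elements of $J$ in a fixed order, and let $h_j\ge0$ be the increment at $j$. Decreasing increments give $c_i\le\sum_{j\in J\cap O_i}h_j$. Summing over $i$ gives $\sum_ic_i\le2\kappa h(J)$. ∎

### B.2 A quadratic bound on the cost of a shift

**Lemma B.5.** For each $J$ there is a positive semidefinite $n\times n$ matrix $M=M(V,J)$ such that the law of one row of $(\xi+\Gamma)V$ is $(gV,\ gMg^\top+3/n)$-flat for every $g\in\mathbb Z^n$. For the random set $J$ of the simulator,
$$\mathbb E_J\operatorname{tr}M\le\frac{CnB\log n}{n_1}.$$

*Proof.* Let $\Lambda_J=\{a\in\mathbb Z^J:aV=0\}$. For a sublattice $L\subseteq\Lambda_J$ and $s\in\{2,4\}$, define
$$U_s(J,L)=\log\det L+(|J|-\operatorname{rank}L)\log s,$$
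with $\det\{0\}=1$. Since $(\det L)^2$ is a positive integer, $U_s\ge0$ and its minimum over $L$ is attained. Let $u(J)=\min_LU_2(J,L)$, and let $L^*$ minimize $U_4(J,\cdot)$. Let $\mathsf P$ be the orthogonal projection of $\mathbb R^J$ onto $(L^*)^\perp$.

The lattice $\Lambda_J$ has corank at most $m$. Its determinant equals that of the lattice of integer points in its orthogonal complement. That complement is spanned by the columns of $V$ restricted to $J$, so $\det\Lambda_J\le(\sqrt n2^b)^m$. Consequently
$$u(J)\le CB,\qquad \operatorname{tr}\mathsf P\le U_4(J,L^*)\le CB. \tag{5}$$

**Step 1: the discrete Gaussian is flat modulo $L^*$.** Let $N$ be a sublattice of rank $r$ of the dual lattice $(L^*)^\vee$, and put $L'=L^*\cap N^\perp$. Duality and the minimality of $L^*$ give
$$\det N\ge\frac{\det L'}{\det L^*}\ge4^{-r}.$$
Hence (D4) applies to $4(L^*)^\vee$. With $\sigma_0=40(\log n+2)$, it gives
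$$\sum_{y\in(L^*)^\vee\setminus\{0\}}e^{-\pi\sigma^2\|y\|^2}\le\Big(\sum_{y\in(L^*)^\vee\setminus\{0\}}e^{-\pi\sigma_0^2\|y\|^2}\Big)^{\sigma^2/\sigma_0^2}\le2^{-\sigma^2/\sigma_0^2}\le\frac1n .$$

By Poisson summation, the discrete Gaussian mass of a coset $a+L^*$ equals a constant times $e^{-\pi\|\mathsf Pa\|^2/\sigma^2}$, up to a factor in $[1-1/n,1+1/n]$. By the parallelogram identity, this law on $\mathbb Z^J/L^*$ is $(w,\ \pi\|\mathsf Pw\|^2/\sigma^2+3/n)$-flat for every $w\in\mathbb Z^J$. Since $L^*\subseteq\Lambda_J$,
$$D_J\text{ is }\big(wV,\ \pi\|\mathsf Pw\|^2/\sigma^2+3/n\big)\text{-flat}. \tag{6}$$

**Step 2: representing other coordinates on $J$.** For $j\notin J$, put $d_j=u(J\cup\{j\})-u(J)$. Let $L$ attain $u(J\cup\{j\})$, and let $L_0=L\cap\mathbb Z^J$.

If $L=L_0$, then $d_j\ge\log2$. Otherwise $L=L_0+\mathbb Z(\ell e_j-w_j)$ for an integer $\ell\ge1$ and some $w_j\in\mathbb Z^J$, where $e_j$ is the coordinate vector. In that case
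$$d_j=\big[U_2(J,L_0)-u(J)\big]+\tfrac12\log\big(\ell^2+\operatorname{dist}(w_j,\operatorname{span}L_0)^2\big).$$
In both cases $d_j\ge0$.

Call $j$ *bad* if $d_j\ge\log2$, and *good* otherwise. For good $j$ we have $\ell=1$, and so
$$e_jV=w_jV,\qquad \operatorname{dist}(w_j,\operatorname{span}L_0)^2\le5d_j,\qquad U_2(J,L_0)<u(J)+\log2 .$$

We claim that $L_0\subseteq\operatorname{span}L^*$ for good $j$. By (D3) and the minimality of $L^*$, we have $U_4(J,L_0\cap L^*)\le U_4(J,L_0)$. If $L_0\cap L^*$ had smaller rank than $L_0$, this would give
$$U_2(J,L_0\cap L^*)\le U_2(J,L_0)-\log2<u(J),$$
which is impossible. The claim follows, and hence $\|\mathsf Pw_j\|^2\le5d_j$.

Declare each $j\in J$ good as well, with $w_j=e_j$.

**Step 3: the matrix.** Define $M$ by
$$gMg^\top=\frac\pi{\sigma^2}\Big\|\sum_{j\text{ good}}g_j\mathsf Pw_j\Big\|^2+2\log n\sum_{j\text{ bad}}g_j^2 .$$
The good part of $g$ is handled by (6) and convolution. Shifting a row of $\Gamma$ by the bad part changes each probability by a factor of at most $n^{2\sum_{j\text{ bad}}|g_j|}$. Since $|g_j|\le g_j^2$, the flatness assertion follows.

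By (5) and Step 2,
$$\operatorname{tr}M\le CB+C\log n\sum_{j\notin J}d_j .$$
Let $\bar u_s$ be the mean of $u$ over sets of size $s$. Given $|J|=s$, the last sum has mean $(n-s)(\bar u_{s+1}-\bar u_s)$. These increments are nonnegative and sum to $\bar u_{n_1}\le CB$ over $s<n_1$. Averaging over $s$ proves the trace bound. ∎

## C Lemmas required for proof of Theorem 4.2

Gaussian and binomial tail bounds show that the following event $\mathcal G$ has overwhelming probability. For all $i\ne j$,
$$\big|\|x_j\|-\sqrt d\big|\le\log n,\qquad |x_i^\top x_j|\le\sqrt d\log n, \tag{7}$$
and in addition $|x_i^\top\beta\beta^\top x_j|\le\sqrt k\log^2n$ and $G$ has maximum degree at most $3np$.

### C.1 Decomposition of the geometric graph

**Lemma C.1.** There are symmetric matrices $\Pi=\Pi(X)$ and $\Pi^0=\Pi^0(X^\perp)$ with zero diagonal, and a deterministic $p_1=\tilde O(p)$, such that with overwhelming probability
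$$\max_{i,j}\big(|\Pi_{ij}|+|\Pi_{ij}^0|\big)\le p_1,\qquad \max_{i,j}|\Pi_{ij}-\Pi^0_{ij}|=\tilde O\big(p\sqrt{k/d}\big),\qquad \|G-\Pi\|_{\rm op}^2=\tilde O(np).$$

*Proof.* Let $r=\lceil3/\delta\rceil$. The Hermite expansion of $w\mapsto\mathbb 1\{w\ge s\}$, truncated below degree $r$, is
$$\Psi(s,w)=\Phi^c(s)+\varphi(s)\sum_{l=1}^{r-1}\frac{\mathrm{He}_{l-1}(s)\,\mathrm{He}_l(w)}{l!}.$$
For $i<j$, put $t_j=t\sqrt d/\|x_j\|$ and
$$\Pi_{ij}=\Psi(t_j,x_i^\top\bar x_j),\qquad \Pi^0_{ij}=\Psi\big(t,\langle x_i^\perp,x_j^\perp\rangle/\sqrt d\big).$$

On $\mathcal G$, both arguments lie in the rectangle $|s-t|\le\log^2n/\sqrt d$, $|w|\le2\log^2n$. They are at distance $\tilde O(\sqrt{k/d})$ from each other. On this rectangle, $\Psi$ and its gradient are $\tilde O(p)$. This proves the first two claims.

For the third, take disjoint intervals $I<I'$ in $[n]$, and condition on vectors $(x_j)_{j\in I'}$ satisfying (7). The rows $R_i=(G_{ij}-\Pi_{ij})_{j\in I'}$, for $i\in I$, are then independent and identically distributed.

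Entry $j$ is a function of $x_i^\top\bar x_j$ with second moment at most $2p$ and no Hermite component below degree $r$. Hence, for $j\ne j'$,
$$|\mathbb E R_{ij}R_{ij'}|\le2p\,|\bar x_j^\top\bar x_{j'}|^r\le2p/n .$$
The second moment matrix of a row therefore has norm at most $4p$.

On $\mathcal G$, every row has $\|R_i\|^2\le6np+2np_1^2\le8np$. Apply (D1) after replacing longer rows by zero. With overwhelming probability, the block $I\times I'$ has squared norm at most $np\log^2n$.

Repeated halving of $[n]$ divides the strict upper triangle into $O(\log n)$ families of such blocks. Within a family, the blocks have disjoint rows and disjoint columns. A union bound and the triangle inequality complete the proof. ∎

### C.2 Reading edges with sum channels

**Lemma C.2.** For any $S\subseteq[n]$ and integer $K\ge1$, there are $2K$ sum channels of $\lceil\log_2(2n)\rceil$ bits that determine every $|N_i\cap S|$. They also determine $N_i\cap S$ whenever it has at most $K$ elements.

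*Proof.* Choose a prime $\ell\in(n,2n]$. Use the messages $\mathbb 1_S(j)\,(j^a\bmod\ell)$ for $0\le a<2K$. The channel $a=0$ gives the counts. Two different sets of size at most $K$ with the same answers would give a dependence among at most $2K$ columns of a Vandermonde matrix over $\mathbb F_\ell$, which is impossible. ∎

**Lemma C.3.** There is a simulation of a maximum channel by $O(\log^3n)$ sum channels of $\lceil\log_2(2n)\rceil$ bits that either answers correctly or reports failure. With probability $1-o(1)$, the graph $A$ is such that it succeeds for all messages simultaneously.

*Proof.* Put $s=\lceil10\log n/q\rceil$ and $K=\lceil\log^2n\rceil$. We first show that the following hold with probability $1-o(1)$.

1. For every $S$ of size $s$, fewer than $s$ nodes have no neighbour in $S$.
2. For every $S$ of size at most $s$, at most $|S|/2$ nodes have more than $2K$ neighbours in $S$.

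The first property fails with probability at most $n^{2s}(1-q)^{s(s-1)/2}=o(1)$.

For the second, expose the nodes in increasing order, each with its ER edges to earlier nodes. Suppose that the earlier vectors satisfy (7). The sum of any $r\le K$ of them has squared norm at most $(1+o(1))rd$. The next node is therefore a geometric neighbour of all $r$ with probability at most $e^{-(1-o(1))rt^2/2}\le q^r$.

It follows that this node has at least $K$ earlier neighbours in $S$ with conditional probability at most $\binom sK(2q)^K\le n^{-20}$. The probability that (7) holds and at least $|S|/4$ nodes do so is at most $n^{-19|S|/4}$. The same bound applies to later neighbours. A union bound over nonempty $S$ proves the second property.

We can now read all edges incident to any set $S_0$ of size at most $s$. Apply Lemma C.2 to $S_0$, with $2K$ in place of $K$. This determines $N_i\cap S_0$ for all $i$ outside a known set $S_1$ of size at most $|S_0|/2$. Recursively read all edges incident to $S_1$, which supplies the missing ones. The total is $O(K\log n)$ channels.

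To simulate a maximum channel, read the edges incident to the $s$ nodes with the largest messages. This gives the answer at every node adjacent to one of them. Fewer than $s$ nodes remain, and we read their edges as well. Report failure if any of the size bounds is violated. ∎

## D Repeatedly used toolkits

**(D1) Matrix Chernoff inequality** (Tropp, 2015). Let $Y_i$ be independent positive semidefinite matrices of dimension at most $n$, with $\|Y_i\|_{\rm op}\le L$. If $u\ge6\|\sum_i\mathbb EY_i\|_{\rm op}$, then
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|_{\rm op}\ge u\Big)\le n2^{-u/L}.$$

**(D2) Matrices with independent entries** (Tropp, 2015). Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and independent centred entries above it. Symmetrization and the bound for matrix Rademacher series give
$$\mathbb E\|W\|_{\rm op}^2\le C\log n\cdot\mathbb E\max_i\sum_jW_{ij}^2 .$$
If $|W_{ij}|\le L$ and $\mathbb EW_{ij}^2\le v$, the matrix Bernstein inequality gives
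$$\mathbb P(\|W\|_{\rm op}\ge u)\le2n\exp\Big(-\frac{u^2}{2nv+Lu}\Big).$$

**(D3) Determinants of sublattices** (Grayson, 1984). For sublattices $L,L'$ of a Euclidean lattice,
$$\det(L\cap L')\det(L+L')\le\det L\,\det L' .$$
The ranks of the two lattices on each side have the same sum.

**(D4) Reverse Minkowski theorem** (Regev & Stephens-Davidowitz, 2024). Let $L$ be a lattice of rank at most $n$, all of whose sublattices have determinant at least $1$. Then, with $a=10(\log n+2)$,
$$\sum_{y\in L}e^{-\pi a^2\|y\|^2}\le\frac32 .$$
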